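# The Last Residual: Limiting Size of Conformal Inference for Synthetic Controls with Many Persistent Control Units

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conformal test of Chernozhukov, Wüthrich, and Zhu tolerates overfitting when the data are exchangeable, and serial dependence when the estimator is consistent or stable. We derive its limiting size when overfitting and dependence occur together. For stationary Gaussian panels, a formula of Szegő–Kolmogorov type gives the size at each post-treatment horizon for synthetic control, constrained Lasso, and penalized regression. With common AR(1) dynamics, a nominal 10% test rejects at most 24.5% of the time one period after the intervention, while its rejection rate at later horizons can be arbitrarily close to one. With many non-cointegrated unit root controls, the limiting size is exactly $2\Phi(-z_\alpha/\sqrt2)$, which is the same 24.5%, and Gaussianity is not needed. In both settings we show how to restore the nominal level.

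## 1 Introduction

A synthetic control (SC) is usually fitted to a short and persistent time series using many control units. This paper determines how often the conformal test of Chernozhukov, Wüthrich, and Zhu (2021, CWZ henceforth) rejects a true null hypothesis when the controls are many and persistent.

The test imputes the untreated outcome under the null, fits the model to all periods, and ranks the post-treatment residual among the others. CWZ show that overfitting is harmless if the data are exchangeable. They also show that serial dependence is harmless if the estimator is consistent or stable. Neither result covers dependent data together with a fit that uses a fixed fraction of the degrees of freedom. Yet an SC with five active controls and twenty periods already uses a fifth of them.

We find that the combination produces an edge effect. With persistent data, the residual at date $t$ is pulled toward zero by observation $t$ and also by its neighbors. The tested date has neighbors on at most one side, so its residual is shrunk differently from those it is compared with. The size converges to
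$$
2\Phi\big(-z_\alpha/\sqrt R\big),\qquad z_\alpha=\Phi^{-1}(1-\alpha/2),
$$
where $R$ is the variance of the last residual relative to that of an interior residual. We compute $R$ in two settings.

**(i) Stationary Gaussian Panels.** One period after the intervention,
$$
R=\exp\Big(\int\log s\Big)\,\frac{\int g\,s}{\int g\,s^2}.\tag{1}
$$
Here $g$ is the spectral density of the out-of-sample error, $s(\omega)\in(0,1]$ is the factor by which the fit shrinks frequency $\omega$, and the integrals are averages over frequencies. A similar formula holds at every horizon. The units may have different dynamics and common factors, and the model may be misspecified.

**(ii) Unit Roots without Cointegration.** As the number of controls grows, $R\to2$ for SC and constrained Lasso. The data only need to satisfy a functional central limit theorem with a non-degenerate covariance matrix. Dividing the tested residual by $\sqrt2$ therefore gives valid inference in a setting that is both non-stationary and misspecified.

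In setting (i), we also show that deleting a few periods and refitting for each cyclic shift restores the nominal level. This requires no knowledge of $g$ or $s$.

**Related Literature.** The guarantees of CWZ and of Chernozhukov et al. (2018) for dependent data require the effect of estimation on individual residuals to vanish. Oliveira et al. (2024) and Barber and Pananjady (2025) study split conformal prediction, which does not use in-sample residuals. Gibbs and Candès (2025) analyze full conformal prediction with proportionally many regressors and iid data. Jiang et al. (2026) show that the jackknife can lose its coverage for time series and repair it by leaving a window out. Our correction adapts their device, which is related to the blocked cross-validation of Burman et al. (1994). Liu and Xu (2026) report undercoverage of the CWZ test in simulations with random walk errors, and Masini and Medeiros (2022) study spurious regression in counterfactual analysis. To our knowledge, no limiting size has been derived for a full conformal test under both serial dependence and non-vanishing overfitting.

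For independent observations, El Karoui et al. (2013) and Bellec and Shen (2022) show that a high-dimensional least squares residual is approximately a Gaussian variable times a scalar shrinkage factor. We follow the Stein approach of the latter paper and the use of Lipschitz extensions in Bellec (2023). Under stationarity, the scalar becomes the inverse of a Toeplitz matrix, whose last row produces the edge effect. Atanasov et al. (2024) obtain the in-sample and out-of-sample risks of ridge regression when the covariance is the product of a time part and a unit part. We treat individual residuals, constrained and non-smooth estimators, and covariances without a product structure. In setting (ii) we use the series representation of spurious regressions in Phillips (1998).

**Notation.** We write $\int F=(2\pi)^{-1}\int_{-\pi}^{\pi}F(\omega)d\omega$ and normalize spectral densities so that this average is the variance. The Euclidean and spectral norms are $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|\cdot\|_0$ counts nonzero entries. The positive constants $c,C$ do not depend on the sample size and may change from line to line.

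## 2 The Conformal Test

### 2.1 Hypothesis and $p$-Value

Let $Y_t$ be the untreated potential outcome of the treated unit, $X_t\in\mathbb R^J$ the outcomes of the controls, and $Z_t=(Y_t,X_t')'$. There are $T_0$ pre-treatment periods. We fix a horizon $h\ge1$ and test a value of the policy effect at date $t_*=T_0+h$. Under the null, $Z_t$ is known on
$$
\mathcal I=\{1,\dots,T_0\}\cup\{t_*\},\qquad T=|\mathcal I|=T_0+1.
$$
Given residuals $\hat u_t$ from a fit on $\mathcal I$, the $p$-value of CWZ is
$$
\hat p=\frac1T\sum_{t\in\mathcal I}\mathbf 1\{|\hat u_t|\ge|\hat u_{t_*}|\}.
$$
It is the same for iid and moving block permutations. The pointwise confidence sets of CWZ invert this test, so their coverage is $1-P(\hat p\le\alpha)$. All probabilities below are computed under the null, with $\alpha\in(0,1)$ fixed.

### 2.2 Estimators and Degrees of Freedom

We take $\hat u_t=Y_t-X_t'\hat w$, where
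$$
\hat w\in\arg\min_{w\in\mathcal W}\ \sum_{t\in\mathcal I}(Y_t-X_t'w)^2+\lambda_1\|w\|_1+\lambda_2\|w\|^2.\tag{2}
$$
The polyhedron $\mathcal W$ and the penalties $\lambda_1,\lambda_2\ge0$ are non-random and may depend on $T$. The simplex gives SC and the $\ell_1$-ball gives constrained Lasso. Least squares, Lasso, ridge, and elastic net are also included.

Let the columns of $B$ be a basis for the directions that vanish off the support of $\hat w$ and keep every binding constraint binding. With $X$ the matrix with rows $X_t'$, define
$$
\hat A=B\,[B'(X'X+\lambda_2I)B]^{-1}B',\qquad \mathrm{df}=\operatorname{tr}(X\hat AX').
$$
Under our assumptions the inverse exists with probability approaching one. For SC, $\mathrm{df}=\|\hat w\|_0-1$.

## 3 Theory

### 3.1 Limiting Size under Stationarity

Let $\Gamma_j=E(Z_{t+j}Z_t')$, $\Omega=\Gamma_0$, and $f(\omega)=\sum_j\Gamma_je^{-ij\omega}$. Let $f_X$ be the block of $f$ that belongs to the controls. The law of the data may change with $T$.

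**Assumption 1** (Stationary Gaussian Data). *The process $\{Z_t\}$ is centered, stationary, and Gaussian, and $\Omega$ is positive definite. Moreover, $\|\Omega^{-1/2}\Gamma_j\Omega^{-1/2}\|\le Ce^{-c|j|}$ for all $j$, and $f(\omega)\succeq c\,\Omega$ for all $\omega$.*

The eigenvalues of $\Omega$ are unrestricted. The assumption therefore allows strong factors, with separate ARMA dynamics for each factor and each idiosyncratic shock.

**Assumption 2** (Regularity of the Estimator).

1. *$J\le CT$. In addition, either $J\le(1-c)T$, or with probability approaching one every solution of (2) has at most $(1/2-c)T$ nonzero entries.*
2. *The minimizer $w^*$ of the expected objective in (2) satisfies $E(Y_t-X_t'w^*)^2\le C\operatorname{Var}(Y_t\mid X_t)$.*

Part 2 allows a specification error of the same order as the shock. Neither part requires consistency or stability.

Define the shrinkage function and the spectral density of the out-of-sample error by
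$$
\hat s(\omega)=\frac1{1+\operatorname{tr}(\hat Af_X(\omega))},\qquad \hat g(\omega)=(1,-\hat w')\,f(\omega)\,(1,-\hat w')'.
$$
For such a pair $(s,g)$, let $1/s(\omega)=|\sum_{j\ge0}b_je^{ij\omega}|^2$ be the Wold factorization. Set
$$
B_h(\omega)=\Big|\sum_{j=0}^{h-1}b_je^{ij\omega}\Big|^2,\qquad R_h(s,g)=\frac{\int B_h\,g\,s}{\big(\int B_h\big)^2\int g\,s^2}.\tag{3}
$$
The Szegő–Kolmogorov formula $b_0^2=\exp\int\log(1/s)$ shows that $R_1$ is given by (1).

**Theorem 1** (Limiting Size under Stationarity). *Suppose that Assumptions 1 and 2 hold. Then, as $T_0\to\infty$,*
$$
P(\hat p\le\alpha)=2\Phi\Big(-z_\alpha\big/\sqrt{R_h(\hat s,\hat g)}\Big)+o_P(1)
\qquad\text{and}\qquad
\int\hat s=1-\frac{\mathrm{df}}T+o_P(1).
$$

**Remark 1** (In-Sample and Out-of-Sample Spectra). The proof shows that the interior residuals have limiting spectral density $g_{\rm in}=gs^2$. Hence
$$
R_1=\exp\Big(\tfrac12\int\log\frac{g_{\rm in}}g\Big)\,\frac{\int\sqrt{g_{\rm in}\,g}}{\int g_{\rm in}}.
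$$
The estimator and the panel affect the size only through the spectra of the in-sample and out-of-sample errors. □

### 3.2 Limiting Size under Unit Roots

**Assumption 3** (Unit Roots without Cointegration). *For each $J$, as $n\to\infty$, the process $n^{-1/2}Z_{\lceil nx\rceil}$, $x\in[0,1]$, converges weakly in the uniform metric to a Brownian motion with covariance matrix $\Omega_J$. The eigenvalues of $\Omega_J$ are at least $c$, and its diagonal entries are at most $C$.*

Common stochastic trends, non-Gaussian shocks, and heterogeneous short-run dynamics are allowed. No weight vector makes $Y_t-X_t'w$ stationary.

**Theorem 2** (Limiting Size under Unit Roots). *Suppose that Assumption 3 holds. Let the residuals come from least squares over the simplex or the unit $\ell_1$-ball, with or without an intercept. Then*
$$
\lim_{J\to\infty}\ \limsup_{T_0\to\infty}\ \Big|P(\hat p\le\alpha)-2\Phi\big(-z_\alpha/\sqrt2\big)\Big|=0.
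$$
*If $\hat u_{t_*}$ is divided by $\sqrt2$ before $\hat p$ is computed, the same statement holds with $\alpha$ in place of $2\Phi(-z_\alpha/\sqrt2)$.*

Nominal levels of 5% and 10% thus become 16.6% and 24.5%. For intuition, the residual sum of squares grows like $T^2$, so its last increment is twice its average increment. The proof shows that many controls also spread the residual over many frequencies, which makes it Gaussian.

### 3.3 Restoring Validity under Stationarity

The distortion disappears if every date is placed at an edge before its residual is computed.

**Algorithm 1** (Refitted Moving Block Test). *(i) Choose an integer $\ell$. (ii) For each $t\in\mathcal I$, form $\mathcal I_t$ by deleting from $\mathcal I$ the $\ell$ dates that follow $t$ in cyclic order, and any dates strictly between $t-h$ and $t$. (iii) Solve (2) on $\mathcal I_t$, and let $e_t$ be the residual at $t$. (iv) Return $\tilde p=T^{-1}\sum_{t\in\mathcal I}\mathbf 1\{|e_t|\ge|e_{t_*}|\}$.*

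**Theorem 3** (Validity of the Refitted Test).

1. *If $h=1$ and the data are exchangeable, then $P(\tilde p\le\alpha)\le\alpha$.*
2. *Suppose that Assumptions 1 and 2 hold, with Assumption 2.1 also holding uniformly over the samples $\mathcal I_t$. If $\ell\to\infty$ and $\ell/T\to0$, then $P(\tilde p\le\alpha)\to\alpha$. Moreover, $e_{t_*}-\hat u_{t_*}=o_P\big(\operatorname{Var}(Y_t\mid X_t)^{1/2}\big)$.*

By the last statement, the correction asymptotically changes only the critical value.

**Remark 2** (Scope). Theorems 1 and 3.2 are proved for centered Gaussian data and estimators without an intercept. Theorem 2 has neither restriction, but its limits are sequential. We do not provide rates of convergence. □

## 4 Size Distortions in Specific Models

Throughout this section, Assumptions 1 and 2 are maintained.

### 4.1 Models without Distortion

**Corollary 1.** *If $\{X_t\}$ is serially uncorrelated, or if $\mathrm{df}=o_P(T)$, then $P(\hat p\le\alpha)\to\alpha$ at every horizon.*

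In the first case the shock may be persistent and the overfitting heavy. Figure 1 of CWZ, where imposing the null gives very accurate size with AR(1) shocks, uses iid controls.

### 4.2 Common Dynamics

Suppose that $f=f_0\,\Omega$ for a fixed non-constant scalar spectral density $f_0$ with autocorrelations $\rho_j$.

**Corollary 2.** *If $\mathrm{df}/T\to\gamma\in(0,1)$ in probability, the size converges to $2\Phi(-z_\alpha/\sqrt{R_h})$. Here $R_h=R_h(s,f_0)$, $s=1/(1+\kappa f_0)$, and $\kappa$ solves $\int s=1-\gamma$. Moreover:*

1. *As $\gamma\to0$, $R_h=1+2\gamma\big(\sum_{j\ge1}\rho_j^2+\sum_{1\le j<h}\rho_j^2\big)+O(\gamma^2)$.*
2. *As $\gamma\to1$, $R_1\to\exp\big(\int\log(1/f_0)\big)\big/\int(1/f_0)<1$.*
3. *If $\rho_j=\rho^{|j|}$ with $0<\rho<1$, then $R_1<1+\rho^2$. For $\gamma=\frac12\sqrt{1-\rho^2}$,*
$$
R_1=\frac2{1+2\gamma},\qquad\lim_{h\to\infty}R_h=\frac1{2\gamma}.
$$

All estimators with the same degrees of freedom thus have the same limiting size. At $h=1$, light overfitting causes over-rejection and heavy overfitting makes the test conservative. In the AR(1) model, $\sup R_1=2$, which matches Theorem 2. There is no such bound across horizons, and the coverage of pointwise confidence sets can be arbitrarily close to zero.

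**Table 1: Limiting Size in the AR(1) Model (Nominal Level: 10%)**

| $\rho$ | $\mathrm{df}/T$ | $h=1$ | $h\to\infty$ |
|---|---|---|---|
| 0.60 | 0.40 | 0.119 | 0.141 |
| 0.80 | 0.30 | 0.141 | 0.203 |
| 0.96 | 0.14 | 0.188 | 0.384 |
| $\to1$ | $\to0$ | 0.245 | 1 |

*Notes:* Entries are computed from Corollary 2.3.

For $\rho=0.6$ and equal weights, the simulations of CWZ give rejection rates of 0.11 to 0.12 for SC and constrained Lasso, at both $T_0=50$ and $T_0=100$. This is the magnitude in the first row. The comparison is only indicative, since their design also has unit effects and iid factors.

### 4.3 Synthetic Control

The simplex constraint does not prevent the distortion, even under correct specification.

**Corollary 3.** *Let the controls be independent with a fixed non-constant spectral density $f_0$, $\int f_0=1$. Let $Y_t=J^{-1}\sum_jX_{jt}+u_t$, where $\{u_t\}$ is independent of the controls and has spectral density $f_0/J$. If $J/T\to\gamma_0>0$ and $\gamma_0$ is small enough, the test based on SC satisfies $\liminf P(\hat p\le\alpha)>\alpha$.*

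In this model the true synthetic control explains half of the variance of $Y_t$. The estimation error is of the same order as the shock, so the result does not conflict with the theorems of CWZ.

## A Proofs

### Additional Notation

For a standard normal vector $x$, we use the Gaussian Poincaré inequality and the second-order Stein inequality of Bellec and Zhang (2021):
$$
E\|U-EU\|^2\le E\|\nabla U\|_F^2,\qquad E(x'U-\operatorname{div}U)^2\le E\|U\|^2+E\|\nabla U\|_F^2.\tag{A.1}
$$
Both hold for locally Lipschitz $U=U(x)$ whenever the right side is finite. In the second, $U$ has the dimension of $x$.

Except in Section A.2, we use the following normalization. Let $\beta$ be the population regression coefficient of $Y_t$ on $X_t$, $\sigma_0^2=\operatorname{Var}(Y_t\mid X_t)$, and $\Omega_X=\operatorname{Var}(X_t)$. Redefine
$$
Z_t=\begin{pmatrix}(Y_t-X_t'\beta)/\sigma_0\\ \Omega_X^{-1/2}X_t\end{pmatrix},\qquad
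v=\begin{pmatrix}1\\ \Omega_X^{1/2}(\beta-w)/\sigma_0\end{pmatrix},\qquad
A=\begin{pmatrix}0&0\\0&\Omega_X^{1/2}\hat A\Omega_X^{1/2}\end{pmatrix}.
$$
Then $\Gamma_0=I$, $\|\Gamma_j\|\le Ce^{-c|j|}$, and $cI\preceq f\preceq CI$. Let $Z$ be the matrix with rows $Z_t'$. The estimator $\hat v$ minimizes $\|Zv\|^2+\mathcal P(v)$ for a convex function $\mathcal P$ that includes the constraints. The minimizer $v^*$ of $T\|v\|^2+\mathcal P(v)$ satisfies $\|v^*\|\le C$.

We rescale so that $\hat u=Z\hat v$ and $\hat g=\hat v'f\hat v$, which changes neither $\hat p$ nor $R_h$. With $\hat\tau_j=\operatorname{tr}(A\Gamma_j)$, we have $1/\hat s=1+\sum_j\hat\tau_je^{-ij\omega}$ and $\mathrm{df}=\operatorname{tr}(ZAZ')$.

Let $\iota$ be the first coordinate vector. Since $f\succeq cI$, we can write $Z_t=Z_t^\circ+\sigma\varepsilon_t\iota$ with $\sigma^2=c/2$. Here $\{\varepsilon_t\}$ is iid $N(0,1)$, and $\{Z^\circ_t\}$ is an independent stationary Gaussian process with autocovariances $\Gamma_j^\circ$ and spectral density at least $(c/2)I$. Note that $\iota'\hat v=1$ and $A\iota=0$.

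### A.1 Proof of Theorem 1

The proof uses three lemmas, which are proved afterwards. Let $\mathcal T$ be the set of symmetric real sequences with $|\tau_j|\le Ce^{-c|j|}$ and $\tau(\omega)=\sum_j\tau_je^{-ij\omega}\ge0$. It is compact in $\ell_1$. For a finite or infinite $D\subset\mathbb Z$, let
$$
S_D(\tau)=\big(I+(\tau_{t-r})_{t,r\in D}\big)^{-1},
$$
with rows extended by zeros outside $D$. Let $s=1/(1+\tau(\omega))$ have Fourier coefficients $s_j(\tau)$.

**Lemma A.1** (Inverse Toeplitz Matrices). *Uniformly over $\tau,\tau'\in\mathcal T$ and $D,D'\subset\mathbb Z$:*

1. *$|S_D(\tau)_{tr}|\le2e^{-c|t-r|}$ and $\|S_D(\tau)-S_D(\tau')\|\le\|\tau-\tau'\|_1$.*
2. *If $D$ and $D'$ contain $t$ and coincide on $[t-L,t+L]$, the $\ell_1$-distance between row $t$ of $S_D(\tau)$ and row $t$ of $S_{D'}(\tau)$ tends to zero as $L\to\infty$.*
3. *$S_{\mathbb Z}(\tau)_{tr}=s_{t-r}(\tau)$. For $D=\{r\le t-h\}\cup\{t\}$, row $t$ of $S_D(\tau)$, applied to a stationary sequence with spectral density $g$, has variance $\int B_hgs/(\int B_h)^2$.*

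The next two lemmas hold for any non-random set $\mathcal I$ of $T-o(T)$ dates on which the fit satisfies Assumption 2.1.

**Lemma A.2** (Regularity of the Fit). *There is a set $O$ of matrices with $P(Z\in O)\to1$ on which $\hat v$ is unique and*
$$
\|Z\|\le C\sqrt T,\quad\|\hat v\|\le C,\quad\|A\|\le C/T,\quad\|AZ'\|\le C/\sqrt T,\quad\hat\tau\in\mathcal T.
$$
*There are functions $V(Z)$ and $\Psi(Z)$, defined for all $Z$, that equal $\hat v$ and $\hat u$ on $O$. They satisfy $\|V\|\le C$ and $\|\Psi\|\le C\sqrt T$, and their Lipschitz constants with respect to $\|\cdot\|_F$ are at most $C/\sqrt T$ and $C$. Almost everywhere on $O$,*
$$
dV=-A(dZ'\,\hat u+Z'\,dZ\,\hat v),\qquad d\Psi=dZ\,\hat v+Z\,dV.\tag{A.2}
$$

Off $O$ we redefine $\hat u=0$ and $\hat\tau=0$, which does not affect any limit. Set
$$
\zeta_t=\hat u_t+\sum_{r\in\mathcal I}\hat\tau_{t-r}\hat u_r,\qquad\text{so that}\qquad\hat u=S_{\mathcal I}(\hat\tau)\,\zeta.
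$$
For $D\subset\mathcal I$, let $\mathcal G_D$ be generated by $\{\varepsilon_t\}$ and the residuals from regressing the process $\{Z^\circ_t\}$ on $(Z^\circ_t)_{t\in D}$. Then $\mathcal G_D$ is independent of $(Z^\circ_t)_{t\in D}$. Let $V_D=E(V\mid\mathcal G_D)$.

**Lemma A.3** (Undoing the Shrinkage). *We have $\max_tE(\hat u_t^2+\zeta_t^2)\le C$. For each fixed $L$, uniformly over $|D|\le L$ and $t\in D$,*
$$
E\|V-V_D\|^2\to0,\qquad E\big(\zeta_t-\sigma\varepsilon_t-V_D'Z_t^\circ\big)^2\to0.
$$

We now prove the theorem in three steps. It suffices to show that every subsequence has a further subsequence along which the claims hold.

**Step 1:** show that $\zeta$ behaves like a stationary Gaussian sequence at all dates, including $t_*$.

By Lemma A.2 and the Poincaré inequality, $V'\Gamma_jV$ has variance $O(1/T)$. Pass to a subsequence along which it converges in probability to a constant $g_j$ for every $j$. Since $|V'\Gamma_jV|\le Ce^{-c|j|}$, the convergence is uniform in $j$, and $\hat g$ converges uniformly to $g=\sum_jg_je^{-ij\omega}$. We have $g\ge c$ because $\|\hat v\|\ge1$.

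Given $\mathcal G_D$, the vector $(V_D'Z_t^\circ)_{t\in D}$ is centered Gaussian with covariances
$$
V_D'\Gamma^\circ_{t-r}V_D=g_{t-r}-\sigma^2\mathbf 1\{t=r\}+o_P(1).
$$
Let $(\zeta^*_t,\varepsilon^*_t)$ be a centered stationary Gaussian sequence in which $\zeta^*$ has spectral density $g$, $\varepsilon^*$ is iid $N(0,1)$, and $E\zeta_t^*\varepsilon_r^*=\sigma\mathbf 1\{t=r\}$. By Lemma A.3, the 2-Wasserstein distance between the laws of $(\zeta_t,\varepsilon_t)_{t\in D}$ and $(\zeta^*_t,\varepsilon^*_t)_{t\in D}$ tends to zero, uniformly over sets $D$ of bounded size.

It follows that, for fixed $L$ and continuous $F$ of at most quadratic growth,
$$
\frac1T\sum_tF\big((\zeta_r,\varepsilon_r)_{|r-t|\le L}\big)\to_PEF\big((\zeta^*_r,\varepsilon^*_r)_{|r|\le L}\big),\tag{A.3}
$$
where the sum runs over the windows contained in $\mathcal I$. For bounded Lipschitz $F$, take $D$ to be a union of two windows. Distant windows of the Gaussian sequence are asymptotically independent, so the variance of the average tends to zero. General $F$ follows by truncation, since the $\zeta_t^2$ are asymptotically uniformly integrable.

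**Step 2:** show that $\hat\tau$ has a non-random limit, and identify $\int\hat s$.

For fixed $\tau$ and $j$, Lemma A.1 and (A.3) give
$$
\frac1T\sum_{t\in\mathcal I}\varepsilon_{t+j}\,(S_{\mathcal I}(\tau)\zeta)_t\to_P\sigma s_j(\tau).
$$
By Lemma A.1.1, the left side is Lipschitz in $\tau$ with an $O_P(1)$ constant. The convergence is therefore uniform on the compact set $\mathcal T$. Evaluating at $\hat\tau$ yields
$$
Q_j:=\frac1T\sum_{t\in\mathcal I}\varepsilon_{t+j}\Psi_t=\sigma s_j(\hat\tau)+o_P(1).\tag{A.4}
$$

The gradient of $Q_j$ with respect to $(Z^\circ,\varepsilon)$ has squared norm at most $CT^{-2}(\|\Psi\|^2+\sum_{t\in\mathcal I}\varepsilon_{t+j}^2)$. Hence $\operatorname{Var}(Q_j)=O(1/T)$. Along a further subsequence, every $s_j(\hat\tau)$ thus converges in probability to a constant. The map $\tau\mapsto(s_j(\tau))_j$ is continuous and injective on the compact set $\mathcal T$. Therefore $\|\hat\tau-\tau\|_1\to_P0$ for some non-random $\tau\in\mathcal T$.

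By (A.2), the Jacobian of $\Psi$ with respect to $(\varepsilon_t)_{t\in\mathcal I}$ is $\sigma(I-ZAZ')$ on $O$. The Stein inequality, applied conditionally on $Z^\circ$, gives $Q_0=\sigma(1-\mathrm{df}/T)+o_P(1)$. Together with (A.4), this proves the second claim of the theorem.

**Step 3:** derive the size.

By Lemma A.1.1, entry $(t,r)$ of $S_{\mathcal I}(\hat\tau)-S_{\mathcal I}(\tau)$ is at most $\min\{\|\hat\tau-\tau\|_1,4e^{-c|t-r|}\}$ in absolute value. Hence
$$
\max_{t\in\mathcal I}E\big|\hat u_t-(S_{\mathcal I}(\tau)\zeta)_t\big|\to0.\tag{A.5}
$$
Apply Lemma A.1.2 with $D'=\mathbb Z$. For all but $o(T)$ dates, $\hat u_t$ is approximated by $\sum_js_j\zeta_{t-j}$. By (A.3), the empirical distribution of the residuals converges in probability to $N(0,\int gs^2)$. Their sample autocovariances likewise converge to those of $gs^2$, because $\|\hat u-S_{\mathcal I}(\tau)\zeta\|=o_P(\sqrt T)$.

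Next apply Lemma A.1.2 with $D'=\{r\le T_0\}\cup\{t_*\}$. By Step 1 and Lemma A.1.3, $\hat u_{t_*}$ converges in distribution to a centered normal variable with variance $\int B_hgs/(\int B_h)^2$. Consequently,
$$
\hat p=2\Phi\Big(-|\hat u_{t_*}|\big/\sqrt{\textstyle\int gs^2}\Big)+o_P(1),\qquad P(\hat p\le\alpha)\to2\Phi\big(-z_\alpha/\sqrt{R_h(s,g)}\big).
$$
Both variances are continuous in $(\tau,g)$ by Lemma A.1.1, so $R_h(\hat s,\hat g)\to_PR_h(s,g)$. This proves the theorem.

#### A.1.1 Proof of Lemma A.1

Write $K=(\tau_{t-r})_{t,r\in D}$. Since $K\succeq0$, we have $\|S_D\|\le1$, and the resolvent identity gives the Lipschitz bound.

For the decay we use the Combes–Thomas argument. Fix $t$ and let $\Lambda$ be diagonal with entries $e^{c'\min(|r-t|,n)}$, $r\in D$. For small $c'>0$,
$$
\|\Lambda K\Lambda^{-1}-K\|\le\sum_j|\tau_j|(e^{c'|j|}-1)\le1/2.
$$
Thus $\|\Lambda S_D\Lambda^{-1}\|\le2$ for every $n$, which proves part 1.

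For part 2, let $y$ be row $t$ of $S_D$ and $D_0=D\cap[t-L,t+L]$. Restrict the linear system that defines $y$ to the coordinates in $D_0$. This shows that $y_{D_0}$ differs from row $t$ of $S_{D_0}$ by at most $C\|y_{D\setminus D_0}\|\le Ce^{-cL}$ in Euclidean norm. The same holds for $D'$. The $\ell_1$-distance is therefore at most $C\sqrt Le^{-cL}$.

The first statement of part 3 follows from the convolution theorem. For the second, let $\eta$ be a stationary sequence with spectral density $1/s$, so that $I+K$ is its covariance matrix on $D$. The variable $\sum_ry_r\eta_r$ has covariance one with $\eta_t$ and zero with every $\eta_r$, $r\le t-h$. It therefore equals the $h$-step prediction error divided by its variance $\int B_h$. That error has spectral density $B_h$. Hence $|\sum_ry_re^{ir\omega}|^2=sB_h/(\int B_h)^2$, and the claim follows.

#### A.1.2 Proof of Lemma A.2

Let $\mathcal S$ be the set of $v$ for which $Z_t'v$ is a linear combination of $Y_t$ and at most $(1-c)T$ controls, with $c$ as in Assumption 2.1. It is a union of at most $2^J$ subspaces, each of dimension at most $(1-c)T+1$. Let $O$ be the set on which
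$$
\|Z\|\le C_0\sqrt T,\qquad\|Zv\|\ge\delta\sqrt T\|v\|\ \text{ for all }v\in\mathcal S,\tag{A.6}
$$
and on which the sparsity bound of Assumption 2.1 holds if $J>(1-c)T$.

The covariance matrix of the entries of $Z$ lies between $cI$ and $CI$. A standard net argument gives the first bound in (A.6) with probability approaching one. For a fixed unit vector $v$, the density of $Zv$ is at most $C^{|\mathcal I|}$, so $P(\|Zv\|\le2\delta\sqrt T)\le(C\delta)^{|\mathcal I|}$. Take a $(\delta/C_0)$-net of the unit sphere of each subspace. The probability that the first bound holds and the second fails is at most
$$
2^J(3C_0/\delta)^{(1-c)T+1}(C\delta)^{|\mathcal I|},
$$
which tends to zero for a small constant $\delta$. Thus $P(Z\in O)\to1$.

On $O$, the set $\mathcal S$ contains all solutions, their differences, and the range of $A$. All solutions have the same fitted values, so $\hat v$ is unique. Also, $\|A\|\le1/(\delta^2T)$, $AZ'ZA\preceq A$, and $|\hat\tau_j|\le\operatorname{tr}(A)\|\Gamma_j\|$. This gives the bounds on $A$ and, since $A\succeq0$, shows that $\hat\tau\in\mathcal T$. Monotonicity of the subdifferential $\partial\mathcal P$ yields $(\hat v-v^*)'(Z'Z\hat v-Tv^*)\le0$. Hence
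$$
\delta^2T\|\hat v\|^2\le\|Z\hat v\|^2\le(Zv^*)'Z\hat v+T\hat v'v^*\le CT\|\hat v\|.
$$

Let $Z,\tilde Z\in O$ have solutions $\hat v,\tilde v$, and set $\Delta=\hat v-\tilde v$. Monotonicity now gives
$$
\delta^2T\|\Delta\|^2\le\|Z\Delta\|^2\le\Delta'(\tilde Z'\tilde Z-Z'Z)\tilde v\le C\sqrt T\,\|Z-\tilde Z\|\,\|\Delta\|.
$$
Thus $\hat v$ and $\hat u$ have the stated Lipschitz constants on $O$. By Kirszbraun's theorem they extend to all matrices with the same constants. Projecting the extensions onto balls gives $V$ and $\Psi$.

Finally, partition $O$ into finitely many pieces according to the signs of $\hat w$ and the binding constraints. On each piece, $\hat v$ minimizes a strictly convex quadratic over a fixed affine space. That minimizer is a smooth function of $Z$ with differential (A.2). Two locally Lipschitz functions have the same differential almost everywhere on the set where they agree, which completes the proof.

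#### A.1.3 Proof of Lemma A.3

Constants may depend on $L$. Let $x$ be the standard normal vector obtained by whitening $(Z^\circ_t)_{t\in D}$, and let $M_r=E(Z_r^\circ x')$. Then $Z_r-M_rx$ is $\mathcal G_D$-measurable and $\sum_r\|M_r\|\le C$. For $t\in D$, we have $Z^\circ_t=M_tx$ and $M_rM_t'=\Gamma^\circ_{r-t}$.

We condition on $\mathcal G_D$ and differentiate in $x$. The Jacobian $\nabla V$ has spectral norm at most $C/\sqrt T$ and rank at most $J+1$. Hence $\|\nabla V\|_F\le C$, both on and off $O$. Since $Z$ has a density, (A.2) shows that almost surely on $O$,
$$
\nabla V=-A\sum_{r\in\mathcal I}(\hat u_rM_r+Z_r\hat v'M_r),\qquad\|\nabla V\|_F\le\frac C{\sqrt T}\sum_{r\in\mathcal I}\|M_r\|(1+|\hat u_r|).\tag{A.7}
$$
Because $\operatorname{tr}(A\Gamma_j^\circ)=\hat\tau_j$ and $\|AZ_r\|\le C/\sqrt T$, on $O$ we have
$$
\operatorname{div}(M_t'V)=-\sum_r\hat\tau_{r-t}\hat u_r-\sum_r\hat v'\Gamma^\circ_{r-t}AZ_r=-\sum_r\hat\tau_{t-r}\hat u_r+O(T^{-1/2}).
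$$
Moreover, $\hat u_t=\sigma\varepsilon_t+x'M_t'V$ on $O$. With $U=M_t'(V-V_D)$, it follows that on $O$,
$$
\zeta_t-\sigma\varepsilon_t-V_D'Z^\circ_t=x'U-\operatorname{div}U+O(T^{-1/2}).\tag{A.8}
$$
By (A.1),
$$
E\|V-V_D\|^2+E(x'U-\operatorname{div}U)^2\le C\,E\|\nabla V\|_F^2.\tag{A.9}
$$

We use (A.9) twice. First, the crude bound $\|\nabla V\|_F\le C$ and (A.8) give $E\zeta_t^2\le C$ for every $t$. By Lemma A.1.1, $|\hat u_t|\le2\sum_re^{-c|t-r|}|\zeta_r|$, so $E\hat u_t^2\le C$.

Second, inserting this into (A.7) gives $E\|\nabla V\|_F^2\le C/T+CP(Z\notin O)\to0$. The remaining claims now follow from (A.8) and (A.9). The event $Z\notin O$ contributes $o(1)$, because $\sigma\varepsilon_t+V_D'Z_t^\circ$ has a bounded fourth moment.

### A.2 Proof of Theorem 2

We use Gaussian concentration and Sudakov's minoration; see Vershynin (2018, Chapters 5 and 7).

**Step 1:** take the limit in $T_0$.

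Let $\mathcal V=\{\Omega_J^{1/2}(1,-w')':w\in\mathcal W\}$. This set is compact and convex, and $c\le\|v\|\le C$ on it. Let $\mu=E\max_{v\in\mathcal V}\xi'v$ for a standard normal $\xi$. Since $\mathcal V$ contains $J$ points at mutual distance at least $c$, Sudakov's minoration gives $\mu\ge c\sqrt{\log J}\to\infty$.

The limiting Brownian motion, demeaned if there is an intercept, has the expansion $\sum_{k\ge1}\nu_k^{-1}\varphi_k(x)\Omega_J^{1/2}\xi_k$ with iid standard normal vectors $\xi_k$. Without an intercept, $\nu_k=(k-\frac12)\pi$ and $\varphi_k(x)=\sqrt2\sin(\nu_kx)$. With an intercept, $\nu_k=k\pi$ and $\varphi_k(x)=\sqrt2\cos(\nu_kx)$. In both cases $\varphi_k(1)^2=2$.

The limiting Gram matrix is almost surely positive definite. At such matrices the least squares solution is unique and continuous. By the continuous mapping theorem, the residual process divided by $\sqrt T$ converges weakly to
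$$
U(x)=\sum_ka_k\varphi_k(x),\qquad a_k=\frac{\xi_k'\hat v}{\nu_k},\qquad\hat v=\arg\min_{v\in\mathcal V}\sum_k\frac{(\xi_k'v)^2}{\nu_k^2}.
$$

**Step 2:** show that $\bar a=a/\|a\|$ satisfies $\sum_k\bar a_k^4\to_P0$ as $J\to\infty$.

Let $G_m$ have rows $\xi_1',\dots,\xi_m'$. We derive three bounds.

*A lower bound on $\|a\|$.* Let $d$ be the unit vector pointing to the element of $\mathcal V$ nearest the origin. By convexity, $d'v\ge c$ on $\mathcal V$. With $y=G_md$,
$$
\|G_mv\|\ge\frac{y'G_mv}{\|y\|}=\|y\|\,d'v+\frac{y'G_m(I-dd')v}{\|y\|}.
$$
Given $y$, the vector $(I-dd')G_m'y/\|y\|$ is standard normal on the orthogonal complement of $d$. Projection does not increase $\mu$, so the last term is at least $-\mu-O_P(1)$, uniformly in $v$. Take $m=\lceil C_1\mu^2\rceil$ with $C_1$ large. With probability approaching one, $\min_{v\in\mathcal V}\|G_mv\|\ge\mu$, and therefore
$$
\|a\|^2\ge\mu^2/\nu_m^2\ge c/\mu^2.\tag{A.10}
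$$

*High frequencies.* Let $\hat v_{-k}$ minimize the objective without term $k$. It is independent of $\xi_k$. Comparing the two objectives gives $|\xi_k'\hat v|\le|\xi_k'\hat v_{-k}|$. Hence
$$
Ea_k^4\le C/k^4.\tag{A.11}
$$

*Low frequencies.* Now take $m=\lfloor c_1\mu^2\rfloor$ with $c_1$ small. We follow Milman's proof of Dvoretzky's theorem. For a unit vector $b\in\mathbb R^m$, the support function $H(b)=\max_{v\in\mathcal V}b'G_mv$ has mean $\mu$. It deviates from its mean by more than $\mu/8$ with probability at most $2e^{-c\mu^2}$.

Let $\mathcal E$ be the event that no such deviation occurs on a $1/8$-net of the unit sphere with at most $17^m$ points. Then $P(\mathcal E)\to1$. On $\mathcal E$, sublinearity of $H$ gives first $H\le9\mu/7$ and then $H\ge\mu/2$ on the whole sphere. The convex set $G_m\mathcal V$ thus contains the centered ball of radius $\mu/2$.

On $\mathcal E$, for each $k\le m$, choose $v_k^\pm\in\mathcal V$ as measurable functions of $G_m$ such that $G_mv_k^\pm$ has $k$-th entry $\pm\mu/2$ and all other entries zero. The first-order condition for $\hat v$ states that $\sum_la_l\,\xi_l'v/\nu_l\ge\|a\|^2\ge0$ for all $v\in\mathcal V$. Apply it to $v_k^\pm$ with the sign opposite to that of $a_k$. By the Cauchy–Schwarz inequality,
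$$
\frac{\mu|\bar a_k|}{2\nu_k}\le\max_\pm\Big(\sum_{l>m}\frac{(\xi_l'v_k^\pm)^2}{\nu_l^2}\Big)^{1/2}.
$$
The vectors $\xi_l$, $l>m$, are independent of $G_m$. Each sum on the right therefore has conditional second moment at most $C/m^2$. It follows that
$$
E(\bar a_k^4\mathbf 1_{\mathcal E})\le Ck^4/\mu^8,\qquad k\le m.\tag{A.12}
$$

Use (A.12) for $k\le\mu^{3/2}$, and (A.10)–(A.11) for larger $k$. This yields $\sum_k\bar a_k^4=O_P(\mu^{-1/2})$.

**Step 3:** derive the size.

We use a random sign argument in the manner of Salem and Zygmund (1954). Changing the signs of the $\xi_k$ preserves their law and leaves $\hat v$ unchanged. Hence $U/\|a\|$ has the law of $\bar U=\sum_k\epsilon_k\bar a_k\varphi_k$, where the $\epsilon_k$ are iid symmetric signs independent of $a$.

Since $|\cos u-e^{-u^2/2}|\le Cu^4$, for any bounded sequence $(y_k)$ we have
$$
E\Big(e^{i\sum_k\epsilon_k\bar a_ky_k}\,\Big|\,a\Big)=e^{-\sum_k\bar a_k^2y_k^2/2}+O\Big(\sum_k\bar a_k^4\Big).\tag{A.13}
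$$
Taking $y_k=y\varphi_k(1)$ shows that $\bar U(1)$ converges in distribution to $N(0,2)$.

By orthogonality, the functions $\sum_k\bar a_k^2\varphi_k(x)^2-1$ and $\sum_k\bar a_k^2\varphi_k(x)\varphi_k(x')$ have squared $L^2$-norms $\frac12\sum_k\bar a_k^4$ and $\sum_k\bar a_k^4$. Let $\chi(y)=\int_0^1e^{iy\bar U(x)}dx$. Apply (A.13) with $y_k=y\varphi_k(x)$ and with $y_k=y(\varphi_k(x)-\varphi_k(x'))$, and integrate. We obtain $E\chi(y)\to e^{-y^2/2}$ and $E|\chi(y)|^2\to e^{-y^2}$. Thus the occupation measure of $\bar U$ converges in probability to $N(0,1)$.

Now normalize the residuals by their root mean square. In the sequential limit, the last residual is $N(0,2)$ and the empirical distribution of all residuals is $N(0,1)$. Both limits are continuous, so both claims of the theorem follow.

### A.3 Proof of Theorem 3

For $h=1$, a cyclic shift of the data shifts $(e_1,\dots,e_T)$ in the same way. Under exchangeability, the $p$-values computed at the $T$ dates therefore have a common law. At most $\alpha T$ of them can be $\alpha$ or smaller. This proves part 1.

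For part 2, work along a subsequence from the proof of Theorem 1, with limits $g$ and $\tau$. Let $t=t_T$ be any sequence of dates, and mark the objects computed on $\mathcal I_t$ by a superscript $t$. Put $\Delta=\hat v^t-\hat v$. When both samples lie in their sets $O$, monotonicity of $\partial\mathcal P$ and (A.6) give
$$
cT\|\Delta\|^2\le\sum_{r\in\mathcal I\setminus\mathcal I_t}\hat u_rZ_r'\Delta\le C\sqrt T\,\|\Delta\|\Big(\sum_{r\in\mathcal I\setminus\mathcal I_t}\hat u_r^2\Big)^{1/2}.
$$
By Lemma A.3, $\|\Delta\|^2=O_P((\ell+h)/T)=o_P(1)$. The two residual vectors thus differ by $o_P(\sqrt T)$ on $\mathcal I_t$. It follows that $\hat g^t$ and $Q_j^t$ have the same limits as $\hat g$ and $Q_j$. Since $\mathcal I_t$ consists of a bounded number of runs of consecutive dates, (A.3) and (A.4) apply to it. Hence $\hat\tau^t\to_P\tau$.

Next, apply Lemma A.3 to both fits with $D=\{r\}$, $r\in\mathcal I_t$. The difference $V_D^t-V_D$ is independent of $Z_r^\circ$, and $E\|V_D^t-V_D\|^2\le E\|V^t-V\|^2\to0$. Therefore $E(\zeta_r^t-\zeta_r)^2\to0$, uniformly in $r$.

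Suppose that $\ell<t\le T_0-\ell$ or $t=t_*$. Then $\mathcal I_t$ coincides with $\{r\le t-h\}\cup\{t\}$ on $[t-\ell,t+\ell]$. Let $y_j$ be the entry at $t-j$ of the row in Lemma A.1.3, which does not depend on $t$. By (A.5) for $\mathcal I_t$ and Lemma A.1.2,
$$
E\Big|e_t-\sum_{j\ge0:\ t-j\in\mathcal I}y_j\zeta_{t-j}\Big|\to0.
$$
The convergence is uniform over these dates, since the sequence $t_T$ was arbitrary. The same approximation holds for $\hat u_{t_*}$, which proves the last claim.

Finally, by (A.3), the empirical distribution of the $e_t$ converges in probability to $N\big(0,\int B_hgs/(\int B_h)^2\big)$. This is also the limiting law of $e_{t_*}$. Thus $\tilde p$ is asymptotically uniform.

### A.4 Proofs of Corollaries 1–3

**Proof of Corollary 1.** In the first case $\hat s$ is constant. In the second, every subsequential limit satisfies $s\le1$ and $\int s=1$, so $s\equiv1$. For constant $s$ we have $B_h=1/s$, and (3) equals one.

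**Proof of Corollary 2.** Here $\hat g$ is proportional to $f_0$, and $\hat s=1/(1+\hat\kappa f_0)$ with $\hat\kappa=\operatorname{tr}(\hat A\Omega_X)$. The second claim of Theorem 1 gives $\hat\kappa\to_P\kappa$, and the first gives the limiting size.

For part 1, note that $\kappa=\gamma+O(\gamma^2)$. The Wold factor is $\exp(c_0/2+\sum_{j\ge1}c_jz^j)$, where $c_j=\kappa\rho_j+O(\kappa^2)$ are the Fourier coefficients of $\log(1+\kappa f_0)$. Hence $B_h=1+\kappa\sum_{|j|<h}\rho_je^{ij\omega}+O(\kappa^2)$. Substituting into (3) and using $\int f_0^2=\sum_j\rho_j^2$ gives the expansion.

Part 2 follows by letting $\kappa\to\infty$ in (1) and applying Jensen's inequality.

For part 3, write $1/s=(\rho/\vartheta)\,|1-\vartheta e^{i\omega}|^2/|1-\rho e^{i\omega}|^2$ with $0<\vartheta<\rho$. Then $\exp\int\log s=\vartheta/\rho$, and
$$
\int\frac1{|1-\vartheta e^{i\omega}|^2}=\frac1{1-\vartheta^2},\qquad\int\frac{|1-\rho e^{i\omega}|^2}{|1-\vartheta e^{i\omega}|^4}=\frac{(1-\rho\vartheta)^2+(\rho-\vartheta)^2}{(1-\vartheta^2)^3}.
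$$
Therefore
$$
R_1=\frac{(1-\vartheta^2)^2}{(1-\rho\vartheta)^2+(\rho-\vartheta)^2}\le1+\vartheta^2<1+\rho^2.
$$
The first inequality is the Cauchy–Schwarz inequality applied to $1-\vartheta^2=(1-\rho\vartheta)+\vartheta(\rho-\vartheta)$.

For $\kappa=1$ we have $f_0s=1-s=(1-\rho^2)/(2-2\rho\cos\omega)$. This gives $\gamma=\frac12\sqrt{1-\rho^2}$, $\int f_0s^2=\gamma/2$, and $\rho/\vartheta=1+2\gamma$. Hence $R_1=2/(1+2\gamma)$. As $h\to\infty$, $B_h\to1/s$ in $L^1$, and $\int1/s=2$. Thus $R_h\to1/(2\gamma)$.

**Proof of Corollary 3.** The model has common dynamics, $w^*=\beta=(1/J,\dots,1/J)'$, and $\sigma_0^2=1/J$. The bound $\|\hat v\|\le C$ in Lemma A.2 gives $\|\hat w\|^2\le C/J$ with probability approaching one. Since $1=\|\hat w\|_1^2\le\|\hat w\|_0\|\hat w\|^2$, we obtain $c\le\mathrm{df}/T\le\gamma_0+o(1)$. By Corollary 2.1, $R_h$ is bounded away from one from above on this range when $\gamma_0$ is small. The claim follows from Theorem 1.
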